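# A weighted full-Newton step algorithm for convex quadratic optimization that is nearly optimal among path-following methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted full-Newton steps for convex quadratic optimization (CQO) are combined with a parabolic step whose length comes from a ratio test. From a strictly feasible point, and in exact real arithmetic with square roots, the resulting algorithm reaches an exact optimal solution without assuming strict complementarity. It is nearly optimal on every instance in the following sense. Suppose that a primal-dual feasible trajectory of $N$ rational arcs of degree at most $d$ leads from the same point to duality gap $\epsilon\ge0$, and that along it the complementarity products differ by a factor of at most $\sigma$. Then the algorithm, which does not know this trajectory, reaches gap $\epsilon$ in $O(n^{3/2}d^4(d+\log(n\sigma))N)$ iterations. A guarantee of this kind was known for linear optimization and polygonal trajectories.

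**Keywords** Convex quadratic optimization; weighted interior point methods; full-Newton steps; instance optimality; complexity of algorithms

## 1. Introduction

We study the CQO problem

$$(P)\quad \min_x\Big\{f(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}$$

together with its dual

$$(D)\quad \max_{x,y,z}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, $Q$ is symmetric and $n\ge2$.

A path-following method can choose its weights, its step lengths and the shape of its steps. Target-following methods [6] steer the products $xz$ towards arbitrary positive weights $w$. Achache [1] analyzed such a method for CQO. With $\sigma_C(w)=\max(w)/\min(w)$ and normalized initial weights $w^0$, his bound is $O(\sqrt n\,\sigma_C(w^0)\log\frac n\epsilon)$ full-Newton steps. Higher-order methods [10, 15] move along polynomial arcs. How much can the best use of all these freedoms gain on a given problem, and can a single algorithm obtain that gain?

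For linear optimization (LO) and straight steps, Allamigeon, Dadush, Loho, Natura and Végh [3] answered this question. Building on the layered steps of Vavasis and Ye [17], they gave a method that is within a factor $O(n^{3/2}\log n)$ of every polygonal trajectory in a fixed wide neighborhood of the central path. Their theory has since produced strongly polynomial algorithms for classes of LO problems [5].

That theory rests on a division of the variables into two classes: those that stay constant and those proportional to the barrier parameter $\mu$. CQO has a third class, of order $\sqrt\mu$. Near a solution that is not strictly complementary, this class slows down first-order steps [11], and asymptotic remedies are known [9, 15, 16]. It can also make the least number of straight steps infinite (Remark 3.2).

We answer the question for CQO and for arcs of any degree, up to a polynomial factor. Given a strictly feasible starting point, and in exact real arithmetic with square roots, we prove the following.

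- If a feasible trajectory of $N$ rational arcs of degree at most $d$ leads from the starting point to gap $\epsilon\ge0$ and keeps $\sigma_C(xz)\le\sigma$ throughout, then our algorithm needs $O(n^{3/2}d^4(d+\log(n\sigma))N)$ iterations (Theorem 3.2). For $d=1$ this is the factor known for LO. For $d>1$ the statement is, to our knowledge, new even for LO.
- The algorithm terminates exactly. Its iteration count is also bounded in terms of the lengths of $n$ parametric active-set paths (Corollaries 3.1 and 3.2).
- Suppose $Q$ is a nonnegative diagonal matrix plus a positive semidefinite matrix of fixed rank, and $A$ has small integer entries outside a fixed number of rows. Then a number of operations polynomial in $n$ suffices (Corollary 3.2).

The last item should be compared with the theorem of Cui, Li and Miao [4] for separable objectives and integer matrices, which needs neither square roots nor a starting point, and with [12] for LO with side constraints.

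From [3] we take the maximal coordinates over level sets and the idea of counting pieces one coordinate at a time. Viewing the path on a logarithmic scale comes from [2]. The new ingredients are a ratio test on a scaled simplex dictionary, which treats the three classes together, and a convexity argument for the largest scaled minor (Lemma 3.6), which applies to any rates of decay.

Section 2 describes the two kinds of steps and the algorithm. Section 3 contains the analysis, and Section 4 closes with open questions.

Products, quotients, roots and maxima of vectors are taken componentwise. The vector of ones is $e$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. All constants in $O(\cdot)$ are absolute.

## 2. The weighted path and the search directions

Two assumptions are in force.

**Assumption 1.** A point $(x^0,y^0,z^0)$ satisfying the equations of $(P)$ and $(D)$ with $x^0,z^0>0$ is given. We put $w^0=x^0z^0$ and $\sigma_0=\sigma_C(w^0)$.

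**Assumption 2.** $Q$ is positive semidefinite.

Since $x$ and $z$ determine $y$, we work with $u=(x,z)\in\mathbf R^{2n}$. The equations define an affine space $\mathcal F$ of dimension $n$. A point $u\in\mathcal F$ is *feasible* if $u\ge0$ and *strictly feasible* if $u>0$. Every vector in the direction space $U$ of $\mathcal F$ satisfies

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0. \tag{1}$$

The weighted path through $u^0=(x^0,z^0)$ consists of the strictly feasible points at which $xz$ is a multiple of $w^0$. For $w^0=e$ it is the central path. The *full-Newton step* from a strictly feasible $u$ towards a target $w$ replaces $u$ by $u+\Delta u$, where $\Delta u$ is the unique solution of

$$\Delta u=(\Delta x,\Delta z)\in U,\qquad z\Delta x+x\Delta z=w-xz. \tag{2}$$

For $w>0$ we measure proximity by a variant of the quantity used in [1]:

$$\delta(u;w)=\frac{\|(xz-w)/\sqrt w\|}{\sqrt{\min(w)}}.$$

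To define the second kind of step, give every $u\in\mathcal F$ an extra coordinate $u_0=1$. The extended points span a space $V\subset\mathbf R^{2n+1}$ of dimension $n+1$. A *basis* is a set $B\subset\{0,\dots,2n\}$ such that $V$ projects bijectively onto $\mathbf R^B$. Its *dictionary* at a strictly feasible $u$ is the $n\times(n+1)$ matrix $C$ defined by

$$\frac{v_i}{u_i}=\sum_{j\in B}C_{ij}\frac{v_j}{u_j}\qquad(v\in V,\ i\notin B). \tag{3}$$

Taking $v=u$ shows that each row of $C$ sums to one.

We call $B$ *balanced* at $u$ if $0\in B$ and $|C_{ij}|\le2$ for all $j\ne0$. In that case $|C_{i0}|\le2n+1$. Knuth [7] showed how to find, in polynomially many arithmetic operations, a column basis of a matrix in which every column has coefficients of modulus at most 2. Applied to a matrix whose rows span $\{\Delta u/u:\Delta u\in U\}$, this gives a balanced basis.

A *rate vector* is a vector $k\in\{0,\frac12,1\}^{2n+1}$ with $k_0=0$ and $k_i+k_{n+i}=1$ for $1\le i\le n$. It represents the guess that $u_j$ is currently proportional to $\mu^{k_j}$. As in the asymptotic theory, we read the guess from the affine scaling direction. Let $\Delta u$ solve (2) for $w=0$, and put

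$$a(u)=-\Delta u/u,\qquad a_0(u)=0.$$

Then $a_i+a_{n+i}=1$. Rounding $a_1,\dots,a_n$ to nearest elements of $\{0,\frac12,1\}$ defines a rate vector $k=k(u)$.

Let $\beta=1/(256n^2)$, and let $C$ be the dictionary of a balanced basis $B$. The *parabolic step* is allowed if

$$|C_{ij}|\le\beta\quad\text{whenever }k_i\ne k_j. \tag{4}$$

Its length is given by the ratio test

$$\tau=\max\Big\{\big(|C_{ij}|/\beta\big)^{1/(k_i-k_j)}:\ k_i>k_j\Big\}\in[0,1], \tag{5}$$

where an empty maximum is zero. For $0\le s\le1$, let $u(s)$ be the point of $\mathcal F$ with

$$u_j(s)=s^{k_j}u_j\qquad(j\in B), \tag{6}$$

where $0^0=1$. The step moves to $u(\tau)$. The curve $u(s)$ is a polynomial of degree at most two in $\sqrt s$.

### 2.1. The Algorithm

The first loop raises the small weights until all are equal, as in target following [6]. The second loop alternates parabolic and full-Newton steps.

> **Input** A strictly feasible $u^0$; an accuracy $\epsilon\ge0$; the parameter $\theta=1/(8\sqrt n)$.
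>
> **begin**
>
> $u:=u^0$; $\mu:=\min(w^0)$;
>
> **while** $\mu<\max(w^0)$ **do**
> - $\mu:=\min\{(1+\theta)\mu,\ \max(w^0)\}$;
> - take the full-Newton step towards $\max(w^0,\mu e)$;
>
> **while** $x^Tz>\epsilon$ **do**
> - compute $k=k(u)$, a balanced basis and its dictionary;
> - if (4) holds, set $u:=u(\tau)$ and $\mu:=\tau\mu$, and stop if $\tau=0$;
> - $\mu:=(1-\theta)\mu$;
> - take the full-Newton step towards $\mu e$;
>
> **end**

**Algorithm 2.1**

An *iteration* is one pass through either loop. It uses polynomially many arithmetic operations and comparisons, and at most one square root.

## 3. Complexity analysis

We begin with the usual estimate for a weighted full-Newton step (compare [1, 6]).

**Lemma 3.1**
Let $u$ be strictly feasible with $\delta=\delta(u;w)\le\frac12$. Then every point of the segment from $u$ to $u+\Delta u$ is strictly feasible, with products between $w/2$ and $3w/2$. Moreover, $\delta(u+\Delta u;w)\le\delta^2$.

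*Proof:* We have $|xz-w|\le\delta w$, so $xz\ge w/2$. Put $d_x=\sqrt{z/x}\,\Delta x$ and $d_z=\sqrt{x/z}\,\Delta z$. By (1) and (2),

$$\|\Delta x\Delta z\|\le\|d_x\|\|d_z\|\le\tfrac12\|d_x+d_z\|^2=\tfrac12\Big\|\frac{w-xz}{\sqrt{xz}}\Big\|^2\le\delta^2\min(w).$$

At step length $\alpha\in[0,1]$, the products differ from $w$ by $(1-\alpha)(xz-w)+\alpha^2\Delta x\Delta z$. This is at most $w/2$ in modulus, so no coordinate vanishes on the segment. The case $\alpha=1$ gives the last claim. □

The parabolic step disturbs the proximity only slightly.

**Lemma 3.2**
Algorithm 2.1 is well defined, and its first loop has $O(1+\sqrt n\log\sigma_0)$ iterations. Every iteration of the second loop starts with $\delta(u;\mu e)\le\frac14$. If (4) holds, then for every positive $s\in[\tau,1]$,

$$u_i(s)=s^{k_i}u_i(1+\omega_i)\ \text{ with }|\omega_i|\le\frac1{128n},\qquad \delta(u(s);s\mu e)\le\frac5{16}. \tag{7}$$

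If $\tau=0$, then $u(0)$ is optimal.

*Proof:* In the first loop the smallest target weight is $\mu$, and an update raises each weight by at most $\theta\mu$. The update therefore adds at most $\theta\sqrt n=\frac18$ to the proximity, and Lemma 3.1 restores the bound $\frac14$. The iteration count follows from the geometric growth of $\mu$.

Now let $\delta(u;\mu e)\le\frac14$ and assume (4). For $i\in B$ we have $\omega_i=0$. For $i\notin B$, equation (3) gives

$$\omega_i=\sum_{j\in B}C_{ij}\big(s^{k_j-k_i}-1\big).$$

Each term is at most $\beta$ in modulus: by (4) if $k_j>k_i$, and by (5) if $k_j<k_i$. Hence $|\omega_i|\le(n+1)\beta\le1/(128n)$.

The scaled products $x_iz_i/\mu\le\frac54$ are multiplied by $(1+\omega_i)(1+\omega_{n+i})$. So the proximity grows by at most $\frac54\cdot\frac3{128n}\sqrt n<\frac1{16}$, which proves (7). If $\tau=0$, letting $s\to0$ shows that $u(0)$ is feasible and complementary.

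Finally, after $\mu$ is multiplied by $1-\theta$, the proximity is at most $(\frac5{16}+\frac18)/\frac78=\frac12$. Lemma 3.1 brings it back to $\frac14$. □

For a strictly feasible $u$, let $\Pi$ be the orthogonal projector onto $V_u=\{v/u:v\in V\}$. For a rate vector $k$, put $K=\mathrm{diag}(k)$ and

$$\chi(u,k)=\|(I-\Pi)K\Pi\|.$$

This number measures how far $V_u$ is from being invariant under $K$. It does not depend on a basis, but it can be estimated from any dictionary.

**Lemma 3.3**
(a) Let $C$ be the dictionary at $u$ of any basis, and let $F_{ij}=(k_i-k_j)C_{ij}$. Then

$$\frac{\|F\|}{1+\|C\|^2}\le\chi(u,k)\le\|F\|.$$

(b) If $\delta(u;\mu e)\le\frac12$, then $\|k-a(u)\|\le21n\,\chi(u,k)$.

*Proof:* (a) List the basic coordinates first, and put $T=\binom IC$ and $H=(-C\ \ I)$. Then $V_u=\mathrm{range}\,T=\ker H$ and $KT=TK_B+\binom0F$.

For $v=T\xi$ we have $\|\xi\|\le\|v\|$, and $Kv$ is within $\|F\xi\|$ of $V_u$. This gives the upper bound. The lower bound follows from $F=HKT=H(I-\Pi)K\Pi T$ and $\|H\|=\|T\|=\sqrt{1+\|C\|^2}$.

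(b) Since $e\in V_u$, the vector $k=Ke$ is within $\sqrt{2n+1}\,\chi$ of some $v\in V_u$. As $k_0=0$, the vector $v'=v-v_0e\in V_u$ satisfies

$$\|k-v'\|\le(1+\sqrt{2n+1})\sqrt{2n+1}\,\chi\le6n\chi.$$

Put $h=a(u)-v'$. Then $h\in V_u$ and $h_0=0$, so (1) gives $\sum_ix_iz_ih_ih_{n+i}\ge0$. The products $x_iz_i$ differ by a factor of at most 3, and therefore

$$\|h\|^2\le3\sum_{i=1}^n(h_i+h_{n+i})^2.$$

Since $a_i+a_{n+i}=k_i+k_{n+i}$, the right side is at most $6\|k-v'\|^2$. Thus $\|k-a(u)\|\le(1+\sqrt6)\,6n\chi\le21n\chi$. □

We can now show that short steps are taken only at points where no rate vector fits well.

**Lemma 3.4**
Let $\hat u$ be a point from which the second loop takes a full-Newton step. Then $\chi(\hat u,k')\ge2^{-16}n^{-5}$ for every rate vector $k'$.

*Proof:* Let $u$, $k$, $B$ and $C$ be the data at the start of that iteration, and let $\hat C$ be the dictionary of $B$ at $\hat u$. If (4) fails, then $\hat u=u$ and $\hat C=C$. Otherwise $\tau>0$ and

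$$\hat C_{ij}=C_{ij}\tau^{k_j-k_i}/(1+\omega_i).$$

In this second case, entries with $k_i=k_j$ at most double, and all other entries have modulus at most $2\beta$. The entry that attains the maximum in (5) has modulus at least $\beta/2$.

So in both cases some entry with $k_i\ne k_j$ has modulus at least $\beta/2$. Also,

$$1+\|\hat C\|^2\le1+4n\big(4n+(2n+1)^2\big)\le53n^3.$$

Lemma 3.3(a) gives $\chi(\hat u,k)\ge\beta/(212n^3)\ge2^{-16}n^{-5}$.

Now let $k'\ne k$. We claim that $\|k'-a(\hat u)\|\ge\frac14$. If (4) fails, this holds because $k$ is a nearest rounding of $a(\hat u)$. Otherwise Lemma 3.3(a) gives $\chi(\hat u,k)\le3n\beta$. Lemma 3.3(b) then gives $\|k-a(\hat u)\|\le63n^2\beta<\frac14$, while $\|k'-k\|\ge\frac12$. This proves the claim, and Lemma 3.3(b) yields $\chi(\hat u,k')\ge1/(84n)$. □

We next relate the iterates to the level sets of $f$. If $(x,z)$ is feasible and $x'$ is feasible for $(P)$, convexity gives $f(x')-f(x)\ge z^T(x'-x)$, that is,

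$$z^Tx'\le x^Tz+f(x')-f(x). \tag{8}$$

Taking $(x,z)=u^0$ shows that the level sets of $(P)$ are compact. Let $f^*$ be the optimal value and $g(x)=f(x)-f^*$. By (8), $g(x)\le x^Tz$. Following [3], define

$$\bar x_i(\gamma)=\max\{x_i:\ Ax=b,\ x\ge0,\ g(x)\le\gamma\},\qquad \phi_i(t)=\log\bar x_i(\exp t).$$

The function $\bar x_i$ is concave, nondecreasing and nonnegative on $[0,\infty)$, and it is positive for $\gamma>0$. Hence

$$\phi_i(t)\ \text{ and }\ t-\phi_i(t)\ \text{ are nondecreasing, and so both are 1-Lipschitz.} \tag{9}$$

For $0<\eta\le1$, call a feasible point $x$ of $(P)$ *$\eta$-central* if $g(x)=0$ or $x_i\ge\eta\,\bar x_i(g(x))$ for all $i$.

**Lemma 3.5**
Let $u=(x,z)$ be strictly feasible.

(a) If $\sigma_C(xz)\le\sigma$, then $x$ is $1/(n\sigma)$-central.

(b) If $\delta(u;\mu e)\le\frac12$, then $|\log x_i-\phi_i(\log\mu)|\le\log(5n)$.

(c) If $g(x^0)\le\gamma\le\max(w^0)$, then $x_i^0\le\bar x_i(\gamma)\le2n\sigma_0x_i^0$.

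*Proof:* (a) By (8), $z_i\bar x_i(g(x))\le x^Tz\le n\sigma x_iz_i$.

(b) We have $x_i\le\bar x_i(\frac32n\mu)\le\frac32n\,\bar x_i(\mu)$. In the other direction, (8) gives $z_i\bar x_i(\mu)\le\frac32n\mu+\mu\le5nx_iz_i$.

(c) The first inequality holds by definition. For the second, (8) gives $z_i^0\bar x_i(\gamma)\le(n+1)\max(w^0)$. □

The following lemma is the core of the analysis. Near a curve that is polygonal on a logarithmic scale, some rate vector fits well except on a parameter set of small measure.

**Lemma 3.6**
Let $\ell_1,\dots,\ell_n$ be continuous piecewise affine functions on an interval $J$, with slopes in $[0,1]$ and $S$ pieces in total. Put $\ell_0=0$ and $\ell_{n+i}(t)=t-\ell_i(t)$. Let $q\ge2$, and suppose that either all slopes are fractions with denominator at most $q$, or $q=2n+2$.

Then for every $\rho\ge0$ there is a set $E\subset J$ of measure $O(q^2(\rho+\log n)S)$ with the following property. If $t\in J\setminus E$ and a strictly feasible $u$ satisfies $|\log u_j-\ell_j(t)|\le\rho$ for all $j$, then $\chi(u,k)<2^{-16}n^{-5}$ for some rate vector $k$.

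*Proof:* Let the columns of a matrix $Y$ form a basis of $V$, and let $Y_B$ denote the rows indexed by $B$. For each basis $B$ put

$$\psi_B(t)=\log|\det Y_B|-\sum_{j\in B}\ell_j(t),\qquad\Psi=\max_B\psi_B.$$

The function $\Psi$ is piecewise affine, with slopes in $[-n,0]$. It is convex between consecutive break points of the $\ell_i$.

Suppose that $\nu$ of the functions $\ell_1,\dots,\ell_n$ break at a point. Each $\psi_B'$ drops there by at most $\nu$, because $\ell_i'$ and $\ell_{n+i}'$ jump in opposite directions. Comparison with a maximizing $B$ shows that $\Psi'$ also drops by at most $\nu$. So the downward jumps of $\Psi'$ total at most $S-n$, and its upward jumps total at most $S$.

Put $R=2\rho+\log(2^{18}n^6)$ and $L=2qR$. Let $E$ consist of all $t\in J$ of the following two kinds:

1. $t$ is within $L$ of an end of $J$ or of a break point of some $\ell_i$;
2. the upward jumps of $\Psi'$ in $[t-L,t+L]$ total at least $1/(2q)$.

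Points of the first kind have measure at most $2LS$. The total in the second condition has integral at most $2LS$ over $t$, so points of the second kind have measure at most $4qLS$. Hence $E$ has measure at most $10q^2RS$.

Fix $t\notin E$ and a basis $B$ with $\psi_B(t)=\Psi(t)$. On $[t-L,t+L]$, the function $\Psi$ is convex, $\psi_B$ is a supporting line at $t$, and $\Psi'$ varies by less than $1/(2q)$. Thus $\Psi\le\psi_B+R$ on this interval.

Let $i\notin B$ and $j\in B$ satisfy $|\ell_i'(t)-\ell_j'(t)|\ge1/q$, and put $B'=(B\setminus\{j\})\cup\{i\}$. Let $C$ be the dictionary of $B$ at $u$. If $B'$ is not a basis, then $C_{ij}=0$.

If $B'$ is a basis, then at one end of the interval the difference $\psi_{B'}-\psi_B$ exceeds its value at $t$ by at least $L/q=2R$. It is at most $R$ at that end, so $\psi_{B'}(t)-\psi_B(t)\le-R$. By Cramer's rule,

$$|C_{ij}|=\frac{|\det Y_{B'}|}{|\det Y_B|}\,\frac{u_j}{u_i}\le\exp(2\rho-R). \tag{10}$$

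It remains to choose $k$. Some interval $(\alpha,\alpha+1/q)\subset(0,\frac12)$ contains none of the slopes $\ell_j'(t)$. For fractions we may take $\alpha=0$. For $q=2n+2$ such an interval exists because at most $n$ slopes lie in $(0,\frac12)$. By symmetry, its mirror image about $\frac12$ contains no slope either.

Put $k_j=0$ if $\ell_j'(t)\le\alpha$, put $k_j=1$ if $\ell_j'(t)\ge1-\alpha$, and put $k_j=\frac12$ otherwise. This is a rate vector, and $k_i\ne k_j$ implies $|\ell_i'(t)-\ell_j'(t)|\ge1/q$. By (10) and Lemma 3.3(a),

$$\chi(u,k)\le2n\exp(2\rho-R)=2^{-17}n^{-5}.\qquad\square$$

Lemmas 3.4 and 3.6 together give the basic iteration bound.

**Theorem 3.1**
Let $\epsilon\ge0$ and $J=\{t:\epsilon<\exp t\le\max(w^0)\}$. Suppose that, for each $i$, the interval $J$ is covered by $N_i\ge1$ intervals, on each of which $\phi_i$ is within $\rho$ of an affine function with slope in $[0,1]$. Let $q\ge2$ bound the denominators of these slopes, or let $q=2n+2$ if the slopes are arbitrary. Then Algorithm 2.1 returns a feasible point with $x^Tz\le\epsilon$ after

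$$O\Big(\sqrt n\log\sigma_0+\sqrt n\,q^2(\rho+\log n)\sum_{i=1}^nN_i\Big)$$

iterations.

*Proof:* We first make the approximations continuous. For each $i$, we may assume that the intervals are closed in $J$ and have disjoint interiors. Extend each affine function with slope 1 to the left of its interval and with slope 0 to the right. By (9), each extension is at most $\phi_i+\rho$ everywhere. Their maximum $\ell_i$ is therefore continuous and within $\rho$ of $\phi_i$.

On each interval, $\ell_i$ is the maximum of at most three affine functions, so it has at most $3N_i$ pieces. Let $E$ be the set given by Lemma 3.6 for these functions and the tolerance $\rho'=\rho+\log(10n)+2$.

Consider an iteration of the second loop that is not the last one. Let $\hat u$ and $\hat\mu$ be the values just before $\mu$ is multiplied by $1-\theta$. Assign to this iteration the interval

$$\hat J=\big[\log((1-\theta)\hat\mu),\ \log\hat\mu\big].$$

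These intervals have disjoint interiors and lengths between $\theta$ and 1.

Let $t\in\hat J\cap J$. By Lemma 3.5(b), by (9), and by $\hat\mu/2\le\hat x_i\hat z_i\le2\hat\mu$, we have $|\log\hat u_j-\ell_j(t)|\le\rho'$ for all $j$. Lemma 3.4 now forces $t\in E$.

If $\epsilon=0$, then $\hat J\subset J$. If $\epsilon>0$, the iteration ends with $\epsilon<x^Tz\le2n(1-\theta)\hat\mu$. In that case $\hat J\setminus J$ lies in a fixed interval of length $\log(2n)$.

So the second loop has at most $1+(|E|+\log(2n))/\theta$ iterations. Lemma 3.2 accounts for the first loop. □

To compare with other methods, we turn their steps into logarithmic pieces. An *arc of degree $d$* is a curve $s\mapsto\pi(s)/\pi_0(s)$ on $[0,1]$, where $\pi_0$ and the entries of $\pi$ are real polynomials of degree at most $d$, and $\pi_0$ has no zero in $[0,1]$.

**Lemma 3.7**
Let $x(s)$ be an arc of degree $d\ge1$ in the feasible set of $(P)$. Fix $i$, and suppose that $x_i(s)\ge\eta\,\bar x_i(g(x(s)))$ whenever $g(x(s))>0$. Then the finite values of $\log g(x(s))$ are covered by $O(d^2)$ intervals. On each of them, $\phi_i$ is within $O(d+\log\frac1\eta)$ of an affine function whose slope is a fraction in $[0,1]$ with denominator at most $2d$.

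*Proof:* Write $g(x(s))=\tilde\pi(s)/\pi_0(s)^2$ with $\deg\tilde\pi\le2d$. We may assume that this function is not constant. Then $\pi_0\pi_i\tilde\pi$ is a nonzero polynomial, and it has between 1 and $4d$ complex zeros.

We use the standard decomposition by nearest zeros. The points $s\in[0,1]$ whose nearest zero is $\zeta$ form an interval. On it, every zero $\zeta'$ satisfies

$$\tfrac12\max\{|s-\zeta|,|\zeta-\zeta'|\}\le|s-\zeta'|\le2\max\{|s-\zeta|,|\zeta-\zeta'|\}.$$

Cut this interval at all points where $|s-\zeta|=|\zeta-\zeta'|$ for some zero $\zeta'$, including $\zeta'=\zeta$. This gives $O(d^2)$ intervals in total.

On one of them, put $\lambda=\log|s-\zeta|$, $t=\log g(x(s))$ and $\rho=d+\log\frac1\eta$. Factoring the three polynomials gives

$$t=\alpha_1+p_1\lambda+O(d),\qquad\phi_i(t)=\alpha_2+p_2\lambda+O(\rho),$$

with constants $\alpha_1,\alpha_2$ and integers $p_1,p_2$, where $|p_1|\le2d$. The values of $t$ form an interval. If $p_1=0$, that interval has length $O(d)$, and slope 0 works by (9). Otherwise we may assume $p_1>0$ after changing the sign of $\lambda$. There are three cases.

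- If $0\le p_2\le p_1$, the slope $p_2/p_1$ works.
- If $p_2<0$, take two points with $\lambda\le\lambda'$. Then $t'\ge t-O(d)$, so (9) gives $\phi_i(t')\ge\phi_i(t)-O(d)$. The second formula gives $\phi_i(t')\le\phi_i(t)+O(\rho)$. So slope 0 works.
- If $p_2>p_1$, the same argument applies to $t-\phi_i(t)$, and slope 1 works. □

This yields the main result.

**Theorem 3.2**
Let $\epsilon\ge0$. Suppose that a continuous curve of $\eta$-central points, made of $N\ge1$ arcs of degree $d\ge1$, leads from $x^0$ to a point with $g(x)\le\epsilon$. Then Algorithm 2.1 returns a feasible point with $x^Tz\le\epsilon$ after

$$O\Big(n^{3/2}d^4\Big(d+\log\frac{n\sigma_0}\eta\Big)N\Big)$$

iterations.

In particular, suppose that a continuous curve of feasible points $(x,z)$, made of $N$ arcs of degree $d$, leads from $u^0$ to a point with $x^Tz\le\epsilon$. If $\max(xz)\le\sigma\min(xz)$ along this curve, the number of iterations is

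$$O\big(n^{3/2}d^4(d+\log(n\sigma))N\big).$$

*Proof:* By continuity, $g$ takes every value in $(\epsilon,g(x^0)]$ on the curve. For each $i$, Lemma 3.7 covers the corresponding part of $J$ with $O(d^2N)$ intervals. On the rest of $J$, Lemma 3.5(c) shows that $\phi_i$ is within $\log(2n\sigma_0)$ of a constant. Now apply Theorem 3.1 with $q=2d$.

For the second statement, use $g(x)\le x^Tz$ and $\sigma_0\le\sigma$, and take $\eta=1/(n\sigma)$ from Lemma 3.5(a). □

**Remark 3.1**
By Lemmas 3.1 and 3.2, the trajectory of Algorithm 2.1 is itself such a curve, with $d=2$, $\sigma=3\sigma_0$ and at most two arcs per iteration. So the algorithm attains the least number of arcs in this class up to a factor $O(n^{3/2}\log(n\sigma_0))$.

**Remark 3.2**
Straight steps cannot have this property. Minimize $x_1+\frac12x_2^2$ over $x\ge0$, so that $\bar x_1(\gamma)=\gamma$ and $\bar x_2(\gamma)=\sqrt{2\gamma}$. Suppose that an $\eta$-central segment reduces $g$ by a factor $\gamma\in(0,1)$. After rescaling, it goes from $g=1$ to $g=\gamma$.

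At the fraction $\sqrt\gamma$ of the way back from its end, we have $x_1\ge\eta\sqrt\gamma$ and $x_2\le2\sqrt{2\gamma}$. Centrality requires $x_2^2\ge2\eta^2x_1$, so $\gamma\ge\eta^6/16$. No finite $\eta$-central polygon therefore reaches the optimum, while a single parabola does.

Theorem 3.1 allows a different curve for each coordinate. Parametric active-set methods, such as the critical line method [8], supply such curves.

**Corollary 3.1**
For each $i$, suppose that there is a polygon with $N_i$ segments, every point of which minimizes $f(x)-\lambda x_i$ over the feasible set of $(P)$ for some $\lambda\ge0$. Suppose that it starts at an optimal solution, and ends at a point where $f\ge f(x^0)$ or where $x_i$ is maximal over the feasible set. Then Algorithm 2.1 with $\epsilon=0$ finds an optimal solution in

$$O\Big(\sqrt n\log(n\sigma_0)\sum_{i=1}^n(N_i+1)\Big)$$

iterations.

*Proof:* At a point of the $i$-th polygon with $g(x)>0$ we have $\lambda>0$, and hence $x_i=\bar x_i(g(x))$. Apply Lemma 3.7 to each segment, with $d=\eta=1$. On the part of $J$ not covered in this way, either $\phi_i$ is constant or Lemma 3.5(c) applies. Theorem 3.1 with $q=2$ gives the bound. □

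Finally, we bound the number of pieces in terms of the matrices alone. Write $Q=G^TDG$, with $G\in\mathbf R^{p\times n}$ and $D$ positive diagonal. Put $n'=n+p$ and

$$W=\ker\begin{pmatrix}A&0\\G&-I\end{pmatrix}\subset\mathbf R^{n'}. \tag{11}$$

An *elementary vector* of $W$ is a nonzero vector of minimal support. Every vector of $W$ is a sum of at most $n'$ elementary vectors that agree with it in sign [14].

**Lemma 3.8**
Suppose that the finite numbers $\log|h_i/h_j|$, taken over all elementary vectors $h$ and all indices $i,j$, lie in $\nu\ge1$ intervals of length $\rho$. Then each $\phi_i$ is within $\rho+O(\log n')$ of a piecewise affine function with $O((n'\nu)^2)$ pieces and slopes in $\{0,\frac12,1\}$.

*Proof:* Let $(x^*,z^*)$ be an optimal pair. For a feasible $x$ and $h=(x-x^*,G(x-x^*))\in W$, we have

$$g(x)=\sum_{j\le n}z_j^*h_j+\tfrac12\sum_{l\le p}D_{ll}h_{n+l}^2,$$

and all terms are nonnegative. For $\gamma>0$, consider the box

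$$-x_j^*\le h_j\le\gamma/z_j^*,\qquad|h_{n+l}|\le\sqrt{2\gamma/D_{ll}},$$

where $\gamma/0=\infty$. If $g(x)\le\gamma$, then $h$ lies in the box. Conversely, every $h\in W$ in the box gives a feasible $x$ with $g(x)\le n'\gamma$.

The box contains the elementary summands of each of its points in $W$. So $\bar x_i(\gamma)$ is within a factor $2n'$ of

$$\max\Big\{x_i^*,\ \max_{h}\ \min_{j:\,h_j\ne0}\ \kappa_j^{\pm}(\gamma)\frac{h_i}{|h_j|}\Big\}.$$

Here $h$ runs over the elementary vectors with $h_i>0$, and $\kappa_j^\pm(\gamma)$ is the modulus of the bound on coordinate $j$ in the direction of $h_j$.

Discard the zero and infinite terms, and take logarithms. The result is a max–min of affine functions of $\log\gamma$ with slopes $0$, $\frac12$ or $1$. Replace each $\log|h_i/h_j|$ by the midpoint of its interval. At most $2n'\nu+1$ distinct affine functions remain, and break points occur only where two of them cross. □

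**Corollary 3.2**
(a) With $\epsilon=0$, Algorithm 2.1 always finds an optimal solution, in at most $O(\sqrt n\log\sigma_0)+2^{O(n)}$ iterations.

(b) Suppose that all but $r$ rows of $\binom AG$ have integer entries of modulus at most $M\ge1$. Given any strictly feasible point, an optimal solution of $(P)$ can be found with $(n+p)^{O(r+1)}\log(2M)$ arithmetic operations, comparisons and square roots. This bound does not depend on $b$, $c$, $D$, the entries of the $r$ exceptional rows, or the given point.

*Proof:* (a) Take $p\le n$. Up to scaling there are at most $4^n$ elementary vectors. Apply Lemma 3.8 with $\rho=0$, and then Theorem 3.1.

(b) We first remove $\sigma_0$ by the usual big-$M$ embedding (compare [17]). By (1), an optimal pair satisfies $(z^0)^Tx^*+(x^0)^Tz^*\le(x^0)^Tz^0$. Put $\Lambda=2(x^0)^Tz^0/\min(x^0,z^0)$, where the minimum is over all entries. Then every entry of $x^0,z^0,x^*,z^*$ is at most $\Lambda/2$. Consider

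$$\min\{f(x-x')+2\Lambda e^Tx':\ A(x-x')=b,\ x+x''=2\Lambda e,\ x,x',x''\ge0\}.$$

This problem satisfies the hypothesis of (b) with the same $r$ and $M$. The point $(\Lambda e+x^0,\Lambda e,\Lambda e-x^0)$, with dual slacks $(\Lambda e+z^0,2\Lambda e-z^0,\Lambda e)$, is strictly feasible and has $\sigma_C\le5$.

The point $(x^*,0,2\Lambda e-x^*)$, with slacks $(z^*,2\Lambda e-z^*,0)$, is optimal. The slacks of $x'$ are positive, so every optimal solution has $x'=0$ and solves $(P)$. We may therefore assume $\sigma_0\le5$.

It remains to count orders of magnitude, in the spirit of Goemans' lemma [13]. Each finite nonzero $|h_i/h_j|$ is a ratio of moduli of maximal minors of the matrix in (11). Expand these minors along the exceptional rows. Each has the form $\xi^Tv$, where $v\in\mathbf R^P$ is fixed, $P=\binom{n'}r$, and $\xi$ is an integer vector with entries of modulus at most $\Xi=(n'M)^{n'}$.

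Order these vectors $\xi$ by increasing $|\xi^Tv|$, and mark each one that is not in the span of its predecessors. At most $P$ are marked. By Cramer's rule, every $\xi$ is a combination of the marked vectors up to its position, with coefficients of modulus at most $P!\,\Xi^P$. So a nonzero $|\xi^Tv|$ is within a factor $P\cdot P!\,\Xi^P$ of the value at the last of those marked vectors.

Lemma 3.8 thus applies with $\nu=P^2$ and $\rho=O(P\log(P\Xi))$. Theorem 3.1 gives the stated bound. □

## 4. Conclusion and future remarks

We added one ratio test to the weighted full-Newton step method for CQO. From a strictly feasible point, the resulting algorithm terminates exactly. On every instance, it is within a factor polynomial in $n$, $d$ and $\log\sigma$ of every feasible trajectory from that point whose arcs have degree $d$ and whose weights have ratio at most $\sigma$.

Three questions remain. Our bounds count operations on real numbers, and a rounding scheme like that of [5] would be needed to control bit sizes. We do not know the best dependence on $n$ and $d$ in Theorem 3.2. Finally, the constants were chosen for ease of proof, and the algorithm has not been tested numerically.

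## References

1. M. Achache: A weighted full-Newton step primal-dual interior point algorithm for convex quadratic optimization. Stat. Optim. Inf. Comput. 2 (2014), pp. 21–32.
2. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2 (2018), pp. 140–178.
3. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: Interior point methods are not worse than simplex. FOCS 2022; arXiv:2206.08810.
4. B. Cui, H. Li and X. Miao: Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465 (2026).
5. D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh: Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073 (2026).
6. B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. 62 (1996), pp. 197–231.
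7. D. E. Knuth: Semi-optimal bases for linear dependencies. Linear Multilinear Algebra 17 (1985), pp. 1–4.
8. H. Markowitz: The optimization of a quadratic function subject to linear constraints. Naval Res. Logist. Quart. 3 (1956), pp. 111–133.
9. S. Mizuno: A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. Math. Oper. Res. 21 (1996), pp. 382–400.
10. R. D. C. Monteiro, I. Adler and M. G. C. Resende: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. 15 (1990), pp. 191–214.
11. R. D. C. Monteiro and S. J. Wright: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. 3 (1994), pp. 131–155.
12. C. H. Norton, S. A. Plotkin and É. Tardos: Using separation algorithms in fixed dimension. J. Algorithms 13 (1992), pp. 79–98.
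13. T. Radzik: Fractional combinatorial optimization. In: Handbook of Combinatorial Optimization, Vol. 1, Kluwer (1998), pp. 429–478.
14. R. T. Rockafellar: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications, University of North Carolina Press (1969), pp. 104–127.
15. J. Stoer, M. Wechs and S. Mizuno: High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. 23 (1998), pp. 832–862.
16. J. F. Sturm: Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. Math. Oper. Res. 24 (1999), pp. 72–94.
17. S. A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. 74 (1996), pp. 79–120.
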